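\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Generic singularities of coupled Riccati equations with regime-switching jumps: the scalar and transversal cases}
\author{Claude}
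\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We ask how uniform convexity is lost, as the horizon grows, in a constant-coefficient stochastic linear-quadratic (SLQ) problem whose state makes controlled jumps at regime switches. The controlled noise defines a directed graph on the regimes. We treat scalar problems in which every regime has an incoming edge, and problems of any dimension whose Riccati solution breaks down transversally. In both settings, for almost all weights with a finite critical horizon, the degenerating regimes form a single vertex or a single directed cycle, and a cycle of length at least three has no chord. The length determines the singularity of the value function. One regime gives a square root or a reciprocal logarithm, and two regimes give power laws whose exponents depend on the data. A cycle of length $k\ge3$ gives a modulus of continuity that oscillates between the $(k-2)$-fold and the $(k-1)$-fold iterated logarithm. In the last case the critical problem has a finite value, but reaching it within $\delta$ from every regime requires control energy at least a tower of $k-2$ exponentials of $\delta^{-1+o(1)}$. Each type occurs for a set of weights of positive measure in a suitable scalar model.

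\section{Introduction}\label{sec:intro}

Let $W$ be a scalar Brownian motion, and let $\alpha$ be an independent irreducible Markov chain on $\cS=\{1,\dots,L\}$ with constant generator $(\pi_{ij})$. We use their augmented natural filtration and write $\widetilde N_j$ for the compensated number of jumps of $\alpha$ into $j$. A control is a predictable $\mathbb R^m$-valued process with finite \emph{energy} $\|u\|^2=\EE\int_0^T|u|^2dt$. Consider the $\mathbb R^n$-valued state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(A_\alpha X+B_\alpha u)\,dt+(C_\alpha X+D_\alpha u)\,dW
+\sum_{j}\big(E_{\alpha(t-)j}X(t-)+F_{\alpha(t-)j}u\big)\,d\widetilde N_j,\\
X(0)&=\xi,\qquad \alpha(0)=i,
\end{aligned}\right.
\end{equation}
and the cost functional
\[
J_T(\xi,i;u)=\EE\Big\{\int_0^T\big[\langle Q_\alpha X,X\rangle+2\langle S_\alpha X,u\rangle+\langle R_\alpha u,u\rangle\big]dt+\langle G_{\alpha(T)}X(T),X(T)\rangle\Big\}.
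\]
All coefficients are constant in time. The matrices $Q_i,R_i,G_i$ are symmetric and may be indefinite. This is the time-invariant homogeneous case of the problem of Wu, Li, Xiong and Zhang \cite{WLXZ}.

Put $H_{ii}=D_i$ and $H_{ij}=\sqrt{\pi_{ij}}\,F_{ij}$ for $j\ne i$. With the horizon $s$ as independent variable, the coupled differential Riccati equations (CDREs) of \cite{WLXZ} read
\begin{equation}\label{CDRE}
\dot P_i=\cM_i(P)-\cL_i(P)\cN_i(P)^{-1}\cL_i(P)^\top,\qquad P_i(0)=G_i,\qquad i\in\cS,
\end{equation}
where
\begin{align*}
\cM_i(P)&=P_iA_i+A_i^\top P_i+C_i^\top P_iC_i+Q_i\\
&\quad+\sum_{j\ne i}\pi_{ij}\big[P_j-P_i+(P_j-P_i)E_{ij}+E_{ij}^\top(P_j-P_i)+E_{ij}^\top P_jE_{ij}\big],\\
\cL_i(P)&=P_iB_i+C_i^\top P_iD_i+S_i^\top+\sum_{j\ne i}\pi_{ij}\big[P_j-P_i+E_{ij}^\top P_j\big]F_{ij},\\
\cN_i(P)&=R_i+\sum_{j}H_{ij}^\top P_jH_{ij}.
\end{align*}
We fix the state equation and $Q$, and let the \emph{weights} $(G,S,R)$ range over the open set $\cW$ on which all $\cN_i(G)$ are positive definite. ``Almost all weights'' refers to Lebesgue measure on $\cW$. Let $[0,T^*)$ be the maximal interval on which \eqref{CDRE} has a solution with all $\cN_i(P)>0$. We call $T^*$ the \emph{critical horizon}. We use two results of \cite[Theorem 5.1 and Corollary 4.1]{WLXZ}.

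\smallskip
\noindent\textbf{(F1)} $T<T^*$ if and only if there is $\mu>0$ with $J_T(0,i;u)\ge\mu\|u\|^2$ for all $i$ and $u$.

\noindent\textbf{(F2)} If $T<T^*$, then $\min_uJ_T(\xi,i;u)=\langle P_i(T)\xi,\xi\rangle$, and a bounded linear feedback attains the minimum.
\smallskip

These results describe every horizon below $T^*$. Our question concerns the endpoint.

\smallskip
\noindent\textbf{Problem (CH).} Suppose $T^*<\infty$. Which of the matrices $\cN_i$ degenerate as $s\uparrow T^*$, what is the singularity of $P$, and what remains of the control problem at $T=T^*$?
\smallskip

The answer is expressed through the directed graph $\Gamma$ on $\cS$ that has an edge $i\to j$ when $H_{ij}\ne0$. A loop means that the control enters the Brownian term. Any other edge is a transition at which the control acts on the jump. If $P(s)$ has a finite limit $P^*$ as $s\uparrow T^*$, we define the \emph{critical set}
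\[
Z=\{i\in\cS:\ \det\cN_i(P^*)=0\}.
\]
It is nonempty by the maximality of $T^*$. A set of $k\ge1$ vertices is a \emph{chordless cycle} if the edges of $\Gamma$ inside it, loops included, are exactly those of one directed cycle of length $k$.

\begin{definition}\label{def:trans}
A point $(P^*,S,R)$ with all $\cN_i(P^*)\ge0$ and $Z\neq\emptyset$ is \emph{transversal} if, for each $i\in Z$, the kernel of $\cN_i(P^*)$ is spanned by a unit vector $e_i$ with $\cL_i(P^*)e_i\ne0$, and if
\[
K_{ij}:=\big\langle \cL_j(P^*)e_j,\,H_{ij}e_i\big\rangle^2>0\qquad\text{for every edge $i\to j$ inside $Z$.}
\]
\end{definition}

We work under either of the following assumptions. The first involves only the state equation.

\smallskip
\noindent\textbf{(A1)} $n=m=1$, and every vertex of $\Gamma$ has an incoming edge, possibly a loop.

\noindent\textbf{(A2)} $n$ and $m$ are arbitrary, and $(P(s),S,R)$ tends to a transversal point as $s\uparrow T^*$.
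\smallskip

Indefinite SLQ control goes back to Chen, Li and Zhou \cite{CLZ}. For a scalar diffusion with one regime, the maximal interval of the Riccati equation is studied in Yong and Zhou \cite[Chapter 6]{YZ}. Sufficient conditions for solvability were given by Qian and Zhou \cite{QZ} and Du \cite{Du}. Sun, Li and Yong \cite{SLY} identified uniform convexity as the exact condition and characterized finiteness through perturbed Riccati equations. Zhang, Li and Xiong \cite{ZLX} treated regime-switching diffusions. Recent work covers Poisson jumps \cite{DWXZ}, indefinite switching problems \cite{LWZ}, and degenerate Riccati equations with compensating measures \cite{ZYM}. State jumps at regime switches also appear in \cite{SX,DWXZ2}. To our knowledge, none of these works determines the critical set or the singularity of a coupled system.

Problem (CH) takes a new form in the model of \cite{WLXZ}. If $F=0$, or if the state jumps only at the times of an independent Poisson process, then $\cN_i$ depends on $P_i$ alone. With controlled regime jumps, $\cN_i$ contains the value matrices of other regimes. When $\cN_j$ is nearly singular, $P_j$ falls quickly, and this lowers $\cN_i$ for every $i$ with $i\to j$. Degeneracy therefore travels backwards along $\Gamma$, and one has to find out where it ends. Our contributions are as follows.

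\begin{enumerate}
\item For almost all weights such that $T^*<\infty$ and (A1) or (A2) holds, we prove that $Z$ is one vertex, a two-cycle, or a chordless cycle of length $k\ge3$. We also determine the singularity (Theorem \ref{thm:main}). With $\tau=T^*-s$ and $\log_r$ the $r$-fold iterated logarithm, the possibilities are these.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Critical set & Size of $P(s)-P^*$\\
\midrule
0 & one vertex without a loop & $1/\log(1/\tau)$\\
I & one vertex with a loop & $\tau^{1/2}$\\
II & a two-cycle & $\tau^{\beta}$ and $\tau^{1-\beta}$ in its two regimes\\
III & a chordless $k$-cycle, $k\ge3$ & between $(\log_{k-2}\frac1\tau)^{-1+o(1)}$ and $(\log_{k-1}\frac1\tau)^{-1+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
\item Under (A1), every chordless cycle of $\Gamma$ is the critical set for a nonempty open set of weights (Proposition \ref{prop:open}).
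\item For the weights in item 1, the critical problem has a finite value, which is not attained from suitable states in the critical regimes. The energy needed for accuracy $\delta$ is polynomial in $1/\delta$ for types I and II, and exponential for type 0. For type III its maximum over the critical regimes lies between towers of heights $k-2$ and $k-1$ (Theorem \ref{thm:energy}).
\end{enumerate}

Under (A1) the generic classification is complete. Outside (A1), transversality is a real restriction: it excludes poles of $P$, for example, and we do not claim that it is generic.

Several ideas come from other fields. Lemma \ref{lem:mono} is an instance of Struwe's monotonicity trick \cite{St}. The volume argument of Section \ref{sec:ae} follows the idea behind the improbability of collisions in Saari \cite{Sa} and Aizenman \cite{Ai}. The model $\dot x=-1/y$, $\dot y=-1/x$ for type II is familiar from quenching problems \cite{PQR}. The motion in type III resembles the heteroclinic cycling of May and Leonard \cite{ML}, and iterated exponential scales occur in the pursuit problem of Chapman, Lottes and Trefethen \cite{CLT}.

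Section \ref{sec:rep} puts the CDREs in a local normal form. Section \ref{sec:ae} excludes certain coincidences for almost all weights. Section \ref{sec:cycle} shows that a cycle is selected, and Section \ref{sec:class} completes the classification. Section \ref{sec:app} applies it to nearly optimal controls.

\section{Representation of the CDREs near the critical horizon}\label{sec:rep}

From now on $T^*<\infty$, and we write
\[
\tau=T^*-s,\qquad \theta=\log(1/\tau),\qquad\text{so that}\quad ds=\tau\,d\theta .
\]
Estimates are asserted for \emph{late} times, meaning $s$ close enough to $T^*$. The positive constants $c,C$ may depend on the solution, and $f\asymp g$ means $cg\le f\le Cg$. A subscript or prime on $s$ carries over to $\tau$ and $\theta$.

\begin{lemma}\label{lem:mono}
Let $T^*(\mu)$ and $P^\mu$ be the critical horizon and the Riccati solution when every $R_i$ is replaced by $R_i-\mu I$. For almost all weights with $T^*<\infty$ there is $c>0$ such that, at late times and with $\mu=c\tau$,
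\begin{equation}\label{mono}
s<T^*(\mu),\qquad P_i(s)\ge P^\mu_i(s),\qquad \cN_i(P(s))\ge c\tau I,\qquad i\in\cS .
\end{equation}
\end{lemma}

\begin{proof}
The critical horizon is a lower semicontinuous function of the weights, and $T^*(\mu)$ is nonincreasing by (F1). Apply Lebesgue's differentiation theorem to $\mu\mapsto\arctan T^*(\mu)$, and then Fubini's theorem. For almost all weights with $T^*<\infty$ we get $T^*(\mu)\ge T^*-C\mu$ for all small $\mu>0$. The choice $\mu=\tau/(2C)$ gives the first inequality. The second follows from (F2). The third follows from $\cN_i(P)\ge\cN_i(P^\mu)>\mu I$.
\end{proof}

We discard the null set of Lemma \ref{lem:mono} and assume (A1) or (A2). The limit $P^*$ exists under (A1) as well. Indeed, $P$ is bounded above by the cost of the zero control. If $h\to i$, the inequality $\cN_h>0$ then bounds $P_i$ from below. Finally $\dot P_i\le\cM_i(P)\le C$, so $P_i$ converges.

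Regard \eqref{CDRE} as an autonomous equation for $y=(P,S,R)\in\cW$, with $\dot S=0$ and $\dot R=0$, and let $y^*=(P^*,S,R)$. For $i\in Z$ and $y$ near $y^*$, let $x_i(y)$ be the least eigenvalue of $\cN_i$. It is simple, so it is smooth and has a smooth unit eigenvector $e_i(y)$. The differentials $dx_i$, $i\in Z$, are linearly independent, as one sees by varying the $R_i$.

Put $w_i=|\cL_ie_i|^2$. Let $\ell_i=1$ under (A1), and $\ell_i=\cL_ie_i/|\cL_ie_i|$ otherwise. Let $V_i$ be the smooth vector field whose $P_i$-component is $-\ell_i\ell_i^\top$ and whose other components vanish. Since $\cN_i^{-1}-e_ie_i^\top/x_i$ extends smoothly, there is a smooth field $V_0$ near $y^*$ with
\begin{equation}\label{normal}
\dot y=V_0(y)+\sum_{j\in Z}\omega_jV_j(y),\qquad \omega_j=\frac{w_j}{x_j}.
\end{equation}
Moreover $dx_i(V_j)=-\kappa_{ij}$, where $\kappa_{ij}=\langle\ell_j,H_{ij}e_i\rangle^2$. Hence
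\begin{equation}\label{xdot}
\dot x_i=-\sum_{j\in Z}\kappa_{ij}(y)\,\omega_j+O(1),\qquad i\in Z.
\end{equation}
Here $\kappa_{ij}\ge c$ if $i\to j$, and $\kappa_{ij}\equiv0$ otherwise. At a transversal point, $\kappa_{ij}w_j=K_{ij}$.

Because $\frac{d}{ds}\operatorname{tr}P_j=-\omega_j+O(1)$ and $P$ is bounded, the integrals
\[
p_j(s)=\int_s^{T^*}\omega_j\,ds',\qquad j\in Z,
\]
are finite, and
\begin{equation}\label{Pp}
P_j(s)-P_j^*=p_j(s)\big(\ell_j\ell_j^\top(y^*)+o(1)\big)+O(\tau)\quad(j\in Z),\qquad
P_j(s)-P_j^*=O(\tau)\quad(j\notin Z).
\end{equation}

Unless stated otherwise, vertices and edges are now taken inside $Z$. If $i\to j$, we call $j$ a \emph{successor} of $i$ and $i$ a \emph{predecessor} of $j$. A vertex $j$ is \emph{firm} if $w_j(y^*)>0$. Under (A2) all vertices are firm. Under (A1), the point $y^*$ is transversal exactly when all vertices are firm.

\begin{lemma}\label{lem:basic}
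The following statements hold at late times.
\begin{enumerate}
\item[(a)] $x_i\asymp\tau+\sum_{j:\,i\to j}p_j$. In particular, $x_i(s')\le Cx_i(s)$ for $s'\ge s$.
\item[(b)] If $j$ is firm, then $j$ has a successor, $p_j\ge c\tau/x_j$, and $x_ix_j\ge c\tau$ whenever $i\to j$.
\item[(c)] If $j$ is not firm, then $\cL_j=b_jp_j+O(x_j)$, where $b_j=\partial\cL_j/\partial P_j$ is constant, and $j$ is of one of two kinds:

\emph{weak}: $p_j=O(\tau)$ and $\cL_j=O(x_j)$;

\emph{slow}: $p_j\ge c/\theta$, $b_j\neq0$, $j$ has no loop, and $x_j\le\tau\theta^2$ at arbitrarily late times.
\item[(d)] If $j$ has a loop, then $p_j\le C\sqrt\tau$. If it is also firm, then $x_j\ge c\sqrt\tau$.
\item[(e)] $|d\log x_i/d\theta|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrate \eqref{xdot} and use $x_i\ge c\tau$.

(b) If $j$ had no successor, then $x_j=O(\tau)$ and $p_j=\infty$. The two inequalities follow from (a).

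(c) Here (A1) holds. The function $\cL_j$ is affine in $P$ and vanishes at $P^*$. It depends on $P_h$, $h\ne j$, only if $j\to h$ in $\Gamma$. Thus \eqref{Pp} and (a) give $\cL_j=b_jp_j+O(x_j)$, and
\begin{equation}\label{pineq}
\frac{dp_j}{d\tau}=\omega_j\le C\Big(\frac{p_j^2}{x_j}+1\Big)\le C_0\Big(\frac{p_j^2}{\tau}+1\Big).
\end{equation}
Suppose that $p_j(s_0)\le1/(4C_0\theta_0)$ for arbitrarily late $s_0$. The function
\[
\bar p=\frac1{2C_0(\theta_0+\theta)}+2C_0\tau
\]
satisfies $d\bar p/d\tau\ge C_0(\bar p^2/\tau+1)$ as long as $8C_0^2\tau\le1$. So $p_j\le\bar p$ for $\tau$ between $\tau_0$ and a fixed small number. Letting $\tau_0\to0$ gives $p_j\le2C_0\tau$, and $j$ is weak.

Otherwise $p_j\ge c/\theta$. If $b_j=0$ or if $j$ had a loop, we would have $\cL_j=O(x_j)$ and hence $p_j=O(\tau)$, which is impossible. If $x_j>\tau\theta^2$ at all late times, then \eqref{pineq} bounds $|d(1/p_j)/d\tau|$ by the integrable function $C/(\tau\theta^2)+C\theta^2$. This contradicts $p_j\to0$. So $j$ is slow.

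(d) A vertex with a loop is weak or firm. In the second case (b) gives $x_j^2\ge c\tau$, and we integrate $\omega_j$.

(e) By (b) and \eqref{pineq}, $\tau\omega_j\le C(p_j+\tau)$ for every $j$. Combine this with \eqref{xdot} and (a).
\end{proof}

Let $x_{(1)}\le x_{(2)}\le\cdots$ be the numbers $x_i$, $i\in Z$, in increasing order.

\begin{lemma}\label{lem:trap}
The following statements hold at late times.
\begin{enumerate}
\item[(a)] If $\emptyset\ne U\subsetneq Z$ and every vertex of $U$ has a predecessor in $U$, then
\[
\min_{h\in Z\setminus U}x_h\le C\Big(\max_{j\in U}x_j+\sqrt\tau\Big).
\]
\item[(b)] If every vertex has a successor, then $x_ix_j\le C\tau$ for some edge $i\to j$.
\item[(c)] If $|Z|\ge2$, then $x_{(1)}x_{(2)}\le C\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d$ be the minimum on the left at time $s$. By Lemma \ref{lem:basic}(a), $p_j(s)\le C\max_Ux(s)$ for $j\in U$. Since all $x_h$ tend to zero, there is a first later time at which some $x_h$, $h\notin U$, equals $d/2$. Until then $\omega_j\le C/d$ for $j\notin U$. So \eqref{xdot} gives $d/2\le C\max_Ux(s)+C\tau/d$, which implies the claim.

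(b) Let $\rho$ be the minimum of $x_ix_j$ over all edges. By \eqref{xdot}, $|\dot x_i|/x_i\le C/\rho$ for every $i$. Hence $\rho$ is Lipschitz in $s$, and it tends to zero.

(c) A vertex without a successor has $x_i=O(\tau)$, and then the claim is clear. Otherwise use (b). If the edge obtained is a loop at $i$, apply (a) with $U=\{i\}$ to get a second vertex with $x_h\le C\sqrt\tau$.
\end{proof}

\section{Estimates for almost all weights}\label{sec:ae}

We now show that, for almost all weights, a third independent quantity cannot stay very small while $x_ax_b=O(\tau)$. The reason is that the flow $\Phi_s$ of \eqref{CDRE} on $\cW$ cannot compress volume quickly. Let $\Delta(s)$ be the Jacobian determinant of $\Phi_s$ at the given weights. Starting from a fixed late time, define the nondecreasing functions
\[
\Xi_j(s)=\int^s\frac{\kappa_{jj}w_j}{x_j^2}\,ds',\qquad \Xi=\sum_{j\in Z}\Xi_j .
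\]

\begin{lemma}\label{lem:jac}
There is $\nu_0\in\mathbb N$ with $\Delta\ge\theta^{-\nu_0}$ at late times. If all vertices are firm, then $\Delta\ge ce^{\Xi}$.
\end{lemma}

\begin{proof}
By Liouville's formula and \eqref{normal},
\[
\frac{d}{ds}\log\Delta=\operatorname{div}V_0+\sum_{j\in Z}\frac{\operatorname{div}(w_jV_j)}{x_j}+\dot\Xi .
\]
For firm $j$ the $j$-th summand is $O(\omega_j)$, which is integrable. For other $j$ it equals $-2b_j\cL_j/x_j$. This is bounded if $j$ is weak, or at times when $|\cL_j|\le x_j$. If $j$ is slow and $|\cL_j|>x_j$, then $|b_j|p_j\le C|\cL_j|$, so the summand is $O(\omega_j/p_j)$. The integral of $\omega_j/p_j$ up to time $s$ is $\log(1/p_j)+O(1)\le\log\theta+O(1)$.
\end{proof}

For an edge $h\to i$ with $h\ne i$, the field $V_i$ is transverse to $\{x_h=0\}$. Let $\Pi_{h,i}(y)$ be the point at which the local integral curve of $V_i$ through $y$ meets this hypersurface. The map $\Pi_{h,i}$ is smooth near $y^*$, is constant along $V_i$, and satisfies $|\Pi_{h,i}(y)-y|\le C|x_h(y)|$. For distinct $a,b\in Z$, let $\cG_{ab}$ be the finite family of functions
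\[
g=x_h\circ\Pi_{h_r,i_r}\circ\cdots\circ\Pi_{h_1,i_1},\qquad 0\le r\le|Z|,\quad h\in Z\setminus\{a,b,h_1,\dots,h_r\}.
\]
Under (A1) we add to $\cG_{ab}$ all functions $\cL_i$ and $\cL_i\circ\Pi_{h,i}$.

For every $g\in\cG_{ab}$, the differentials $dg,dx_a,dx_b$ are independent at $y^*$. In the first case $g=x_h$ on $\{x_{h_1}=\dots=x_{h_r}=0\}$, so $dg-dx_h$ is a combination of $dx_{h_1},\dots,dx_{h_r}$. In the second case $\partial g/\partial S_i=1$, while $x_a$ and $x_b$ do not depend on $S$.

\begin{proposition}\label{prop:ae}
Outside a null set of weights, every solution with $T^*<\infty$ that satisfies (A1) or (A2) has the following properties, with $\nu=\nu_0+4$. For every constant $C$, each of the conditions below holds only on a set of late $\theta$ of finite Lebesgue measure:
\begin{enumerate}
\item[(i)] $x_ax_b\le C\tau\theta^{-\nu}$, where $a\ne b$;
\item[(ii)] $x_ax_b\le C\tau$ and $|g|\le C\theta^{-\nu}$, where $a\ne b$ and $g\in\cG_{ab}$;
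\item[(iii)] under (A1), $x_a+|\cL_a|\le C\tau$.
\end{enumerate}
If $|Z|\ge2$ and all vertices are firm, then also $\Xi=O(\log\theta)$.
\end{proposition}

\begin{proof}
Let $\varphi\ge0$ be integrable on $\cW$. Each $\Phi_s$ is injective, so a change of variables gives, for every $T<\infty$,
\[
\int_{\cW}\int_0^{T\wedge T^*(y)}\varphi(\Phi_sy)\,\det D\Phi_s(y)\,ds\,dy\le T\int_{\cW}\varphi\,dy .
\]
Thus, for almost all weights with $T^*<\infty$,
\begin{equation}\label{occ}
\int^\infty\tau\,\varphi(y(s))\,\Delta(s)\,d\theta<\infty .
\end{equation}

For each $Z$, cover the possible endpoints $y^*$ with critical set $Z$ by countably many small bounded neighbourhoods. Choose them so that the constructions above are valid, $|x_i|<1/3$, and each triple $(x_a,x_b,g)$ is part of a coordinate system with Jacobian bounded above and below. Put $\Lambda=|\log(x_ax_b)|$. On the part of each neighbourhood that lies in $\cW$, consider
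\[
\varphi_1=\frac1{x_ax_b\Lambda^3},\qquad
\varphi_2=\frac{\Lambda^{r}\,\mathbf 1_{\{|g|\le\Lambda^{-r-3}\}}}{x_ax_b}\quad(r\in\mathbb N),\qquad
\varphi_3=(x_a+|\cL_a|)^{-3/2},
\]
the last only under (A1), and extend them by zero. The first two are integrable because $\int_1^\infty\!\int_1^\infty(u+v)^{-3}du\,dv<\infty$. The third is integrable because $x_a$ and $\cL_a$ are independent affine functions. Outside one null set, \eqref{occ} holds for all of these countably many functions.

When $x_ax_b\le C\tau$ we have $\Lambda\asymp\theta$, since $x_a,x_b\ge c\tau$. Take $r=\nu_0$. By Lemma \ref{lem:jac}, the integrand in \eqref{occ} for $\varphi_1,\varphi_2,\varphi_3$ is bounded below under (i), (ii), (iii), respectively. This proves the first assertion.

If $|Z|\ge2$ and all vertices are firm, sum \eqref{occ} for $\varphi_1$ over all pairs and use Lemma \ref{lem:trap}(c). This gives $\int^\infty e^{\Xi}\theta^{-3}d\theta<\infty$. Since $\Xi$ is nondecreasing, $e^\Xi\le C\theta^2$.
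\end{proof}

We call the weights \emph{generic} if they lie outside the null sets of Lemma \ref{lem:mono} and Proposition \ref{prop:ae}. A \emph{matching time} is a time at which $x_{(2)}=\tau^{1/3}$. Its \emph{pair} consists of the two vertices with the smallest $x_i$.

\begin{corollary}\label{cor:ae}
Let the weights be generic and $|Z|\ge2$. At late times:
\begin{enumerate}
\item[(a)] $\tau\theta^{-\nu}\le x_{(1)}x_{(2)}\le C\tau$;
\item[(b)] if $a\ne b$ and $x_ax_b\le C\tau$, then $x_h\ge\theta^{-\nu}$ for $h\notin\{a,b\}$; in particular $x_{(3)}\ge\theta^{-\nu}$ when $|Z|\ge3$;
\item[(c)] every weak vertex $j$ has $x_j\ge\theta^{-\nu}$;
\item[(d)] at a matching time with pair $\{a,b\}$, $|g|\ge\theta^{-\nu}$ for all $g\in\cG_{ab}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in (a) is Lemma \ref{lem:trap}(c). By Lemma \ref{lem:basic}(e), each $x_i$ changes by a bounded factor on a $\theta$-interval of length one. A failure of the lower bound in (a) therefore gives condition (i) of Proposition \ref{prop:ae} on such an interval. A failure of (b) or (c) gives condition (ii) on such an interval, with $g=x_h$ or $g=\cL_j$. On the unit interval following a matching time, all $x_i$ are at least $c\tau^{2/3}\theta^{-\nu}$, so $y$ moves by $O(\tau^{1/3}\theta^\nu)$. Hence a failure of (d) also gives (ii) on a unit interval. None of these can happen arbitrarily late.
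\end{proof}

\section{Selection of a cycle}\label{sec:cycle}

In this section the weights are generic and $k=|Z|\ge3$. We divide the approach to $T^*$ into phases. In each phase a single field $V_i$ accounts for nearly all of the motion.

\begin{lemma}\label{lem:match}
There are arbitrarily late matching times.
\end{lemma}

\begin{proof}
Suppose that $x_{(2)}<\tau^{1/3}$ at all late times. Then $x_{(1)}\ge\tau^{2/3}\theta^{-\nu}$. So all $p_j$, and hence all $x_i$, are $O(\tau^{1/3}\theta^\nu)$. This contradicts Corollary \ref{cor:ae}(b).

Suppose that $x_{(2)}>\tau^{1/3}$ at all late times. Then $x_{(1)}\le C\tau^{2/3}$, so the minimum is attained at one fixed vertex $i$, and $p_j=O(\tau^{2/3})$ for $j\ne i$. By Lemma \ref{lem:basic}(a), every $h\ne i$ is a predecessor of $i$. Take two of them, $h\ne h'$. The functions $x_h\circ\Pi_{h',i}$ and $x_{h'}\circ\Pi_{h,i}$ are constant along $V_i$ and vanish at $y^*$. By \eqref{normal} they are $O(\tau^{2/3})$ along the solution. If $b$ is a vertex with the second smallest $x_b$, at least one of these functions belongs to $\cG_{ib}$. Thus one of the finitely many conditions in Proposition \ref{prop:ae}(ii) holds at every late time, a contradiction.

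The lemma follows by continuity.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $s_0$ be a late matching time. Its pair can be labelled $\{i,j\}$ so that $i\to j$, the vertex $j$ is firm, and $i$ has no predecessor in $\{i,j\}$. Moreover, $x_ix_j\asymp\tau_0$ at $s_0$. There is a later matching time $s_1$, with pair $\{h,i\}$ where $h\notin\{i,j\}$ and $h\to i$, such that
\begin{gather}
\theta_1\ge c\,\tau_0^{-1/3}\theta_0^{-\nu},\qquad x_j=(1+o(1))\,x_j(s_0)\ \text{ on }[s_0,s_1],\label{ph1}\\
\int_{s_0}^{s_1}\omega_a\,ds\le C\tau_0^{1/3}\quad(a\ne i),\qquad
y(s_1)=\Pi_{h,i}(y(s_0))+O(\tau_0^{1/3}).\label{ph2}
\end{gather}
The constants do not depend on $s_0$, and $o(1)$ refers to $s_0\uparrow T^*$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the pair.} At $s_0$ we have $\tau_0^{2/3}\theta_0^{-\nu}\le x_{(1)}\le C\tau_0^{2/3}$. By Lemma \ref{lem:basic}(a), every vertex therefore has a successor. Lemma \ref{lem:trap}(b) gives an edge $i\to j$ with $x_ix_j\le C\tau_0$.

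This edge is not a loop. Otherwise $x_i\le C\sqrt{\tau_0}<x_{(2)}$, so $x_i\le C\tau_0^{2/3}$. But a vertex with a loop is firm or weak, and then $x_i\ge c\sqrt{\tau_0}$ by Lemma \ref{lem:basic}(d) or Corollary \ref{cor:ae}(c).

Put $Z'=Z\setminus\{i,j\}$. By Corollary \ref{cor:ae}(b), $x_a(s_0)\ge\theta_0^{-\nu}$ for $a\in Z'$, so $\{i,j\}$ is the pair. The vertex $j$ is not weak, by Corollary \ref{cor:ae}(c). It is not slow, since $p_j\le Cx_i\le C\tau_0^{1/3}$. Thus $j$ is firm and $x_ix_j\asymp\tau_0$. If $i$ had a predecessor in $\{i,j\}$, Lemma \ref{lem:trap}(a) with $U=\{i,j\}$ would give $x_a\le C\tau_0^{1/3}$ for some $a\in Z'$, which is false.

\textbf{Step 2: $x_j$ stays nearly constant.} Put $\varepsilon=x_j(s_0)$, so that $c\tau_0^{2/3}\le\varepsilon\le\tau_0^{1/3}$. The equation for $x_j$ contains no $\omega_i$. It contains $\omega_j$ only if $j$ has a loop. In that case Lemma \ref{lem:basic}(d) gives $\varepsilon=\tau_0^{1/3}$ and $p_j(s_0)=o(\varepsilon)$. In all cases,
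\begin{equation}\label{freeze}
|x_j(s)-\varepsilon|\le o(\varepsilon)+C\sum_{a\in Z'}\int_{s_0}^s\omega_a\,ds'',\qquad s\ge s_0 .
\end{equation}

Let $s'$ be the first time after $s_0$ at which $\min_{Z'}x_a=\theta_0^{-\nu}/2$. Let $s_1$ be the first time after $s_0$ at which $\min_{Z'}x_a=\tau^{1/3}$, with $s_1=T^*$ if there is no earlier one. Then $s'<s_1$.

On $[s_0,s']$ the integrals in \eqref{freeze} are $O(\tau_0\theta_0^\nu)=o(\varepsilon)$. So $x_j=(1+o(1))\varepsilon$ there, and $\int_{s_0}^{s'}\omega_j\,ds\le C\tau_0^{1/3}$. By Lemma \ref{lem:basic}(a),(b),
\begin{equation}\label{omegai}
\omega_i\le C/x_i\le Cx_j/\tau\le C\varepsilon/\tau,\qquad s\ge s_0 .
\end{equation}
Some $x_a$ falls by at least $\theta_0^{-\nu}/2$ on $[s_0,s']$, so \eqref{xdot} gives $\theta_0^{-\nu}/2\le C\varepsilon\theta'+C\tau_0^{1/3}$. Hence $\theta'\ge c\tau_0^{-1/3}\theta_0^{-\nu}$, and in particular $\tau'\le\tau_0^3$.

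On $[s',s_1)$ we have $\omega_a\le C\tau^{-1/3}$ for $a\in Z'$, so these functions have integrals $O(\tau_0^2)$. By \eqref{freeze}, $x_j=(1+o(1))\varepsilon$ on all of $[s_0,s_1)$. Since $x_j\to0$ at $T^*$, we have $s_1<T^*$. This proves \eqref{ph1} and the first part of \eqref{ph2}.

\textbf{Step 3: the next pair.} At $s_1$ some $h\in Z'$ has $x_h=\tau_1^{1/3}$, and the other vertices of $Z'$ have $x_a\ge\tau_1^{1/3}$. Also $x_j>\tau_0\ge\tau_1^{1/3}$. Corollary \ref{cor:ae}(a) forces $x_i\le C\tau_1^{2/3}$. So $s_1$ is a matching time with pair $\{h,i\}$.

The function $x_h$ has fallen by at least $\theta_0^{-\nu}/2$, while all terms of \eqref{xdot} other than the one with $\omega_i$ contribute $O(\tau_0^{1/3})$. Therefore $h\to i$. Finally, $\Pi_{h,i}$ is constant along $V_i$, so $\Pi_{h,i}(y(s))$ moves by $O(\tau_0^{1/3})$ on $[s_0,s_1]$. Together with $|y(s_1)-\Pi_{h,i}(y(s_1))|\le C\tau_1^{1/3}$, this completes \eqref{ph2}.
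\end{proof}

Iterating Lemma \ref{lem:phase} gives matching times $s_l\uparrow T^*$ and firm vertices $v_l$. The pair at $s_l$ is $\{v_{l+1},v_l\}$, with $v_{l+1}\to v_l$, and $v_{l+1}$ has no predecessor in this pair. So $(v_l)$ walks backwards along $\Gamma$. The next proof shows that it cannot meet a predecessor among the vertices just visited until it has visited all of $Z$.

\begin{theorem}\label{thm:cycle}
Let the weights be generic, let $T^*<\infty$, and assume (A1) or (A2). If $k=|Z|\ge3$, then $Z$ is a chordless cycle, all its vertices are firm, and $v_{l+k}=v_l$ for large $l$.
\end{theorem}

\begin{proof}
Fix a large $l$. Let $r>l$ be the least index such that $v_r$ has a predecessor in $U=\{v_l,\dots,v_r\}$. To see that $r$ exists, let $t$ be the first index with $v_{t+1}\in\{v_l,\dots,v_t\}$. Then $t>l$ and $v_{t+1}\to v_t$, so $r\le t$. This also shows that $v_l,\dots,v_r$ are distinct. By Lemma \ref{lem:phase}, $r\ge l+2$.

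Every vertex of $U$ has a predecessor in $U$. Each of them belongs to the pair at one of the times $s_l,\dots,s_{r-1}$. By Lemma \ref{lem:basic}(a), $\max_Ux(s_{r-1})\le C\tau_l^{1/3}$.

Suppose $U\ne Z$. Lemma \ref{lem:trap}(a) gives $h\in Z\setminus U$ with $x_h(s_{r-1})\le C\tau_l^{1/3}$. The function
\[
g=x_h\circ\Pi_{v_r,v_{r-1}}\circ\cdots\circ\Pi_{v_{l+2},v_{l+1}}
\]
belongs to $\cG_{v_lv_{l+1}}$. Applying \eqref{ph2} at most $k$ times, we obtain
\[
g(y(s_l))=x_h(s_{r-1})+O(\tau_l^{1/3})=O(\tau_l^{1/3}).
\]
This contradicts Corollary \ref{cor:ae}(d).

So $U=Z$ and $r=l+k-1$ for every large $l$. Any $k$ consecutive late terms of the walk therefore exhaust $Z$. Hence $v_{l+k}=v_l$, and every vertex is firm and has no loop. By the minimality of $r$, there is no edge $v_l\to v_t$ with $l<t<l+k-1$. The only successor of $v_l$ is thus $v_{l+k-1}=v_{l-1}$.
\end{proof}

\section{Classification of the singularities}\label{sec:class}

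Recall that $x_i$ is the least eigenvalue of $\cN_i(P(s))$ and that $p_i$ describes $P_i(s)-P_i^*$ through \eqref{Pp}.

\begin{theorem}\label{thm:main}
For almost all weights the following is true. If $T^*<\infty$ and (A1) or (A2) holds, then exactly one of four cases occurs.
\begin{description}
\item[Type 0.] Assumption (A1) holds, $Z=\{i\}$, there is no loop at $i$, and $\cL_i(P^*)=0$. With $b_i=\partial\cL_i/\partial P_i\neq0$ and some $a>0$,
\[
x_i\sim a\tau,\qquad p_i\sim\frac{a}{b_i^2\log(1/\tau)} .
\]
\item[Type I.] $Z=\{i\}$, there is a loop at $i$, $x_i\sim\sqrt{2K_{ii}\tau}$, and $p_i\asymp\sqrt\tau$.
\item[Type II.] $Z=\{i,j\}$ with $i\to j$ and $j\to i$. For some $c_i>0$,
\[
x_i\sim c_i\tau^{\beta_i},\qquad p_i\asymp\tau^{1-\beta_i},\qquad \beta_i=\frac{K_{ij}}{K_{ij}+K_{ji}},
\]
and a loop at $i$ is possible only if $\beta_i<1/2$. The same holds with $i$ and $j$ interchanged.
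\item[Type III.] $Z$ is a chordless cycle of length $k\ge3$, and
\begin{equation}\label{modulus}
\Big(\log_{k-2}\frac1\tau\Big)^{-1+o(1)}\le|P(s)-P^*|\asymp\max_{i\in Z}p_i\le\Big(\log_{k-1}\frac1\tau\Big)^{-1+o(1)} .
\end{equation}
Each bound is attained, up to the $o(1)$ in the exponent, along a sequence $s\uparrow T^*$.
\end{description}
In types I, II and III the endpoint is transversal.
\end{theorem}

\begin{proof}
Take generic weights.

\textbf{One vertex.} Let $Z=\{i\}$. If $i$ is firm, it has a loop by Lemma \ref{lem:basic}(b). Then $\frac d{ds}x_i^2\to-2K_{ii}$, which is type I. If $i$ is weak, then $x_i+|\cL_i|=O(\tau)$, contrary to Proposition \ref{prop:ae}(iii). If $i$ is slow, it has no loop, so $\dot x_i=dx_i(V_0)$ converges. By \eqref{mono}, $x_i\sim a\tau$ with $a>0$. Since $\cL_i\sim b_ip_i$, we get $d(1/p_i)/d\theta=\tau\omega_i/p_i^2\to b_i^2/a$. This is type 0.

\textbf{Two vertices: both are firm.} Let $Z=\{i,j\}$, and suppose first that $i$ is slow. If $j\to i$, then $x_j\ge c/\theta$ and $p_j=O(\tau\theta)$. The function $\cL_i\circ\Pi_{j,i}$ is constant along $V_i$ and vanishes at $y^*$, so it is $O(\tau\theta)$. This contradicts Proposition \ref{prop:ae}(ii). If there is no edge $j\to i$, then $x_j\le C\sqrt\tau$ by Lemma \ref{lem:basic}(a),(d). So $x_ix_j\le C\tau^{3/2}\theta^2$ at arbitrarily late times, contrary to Corollary \ref{cor:ae}(a). By symmetry, neither vertex is slow.

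Suppose that $i$ is weak. Then $x_i\ge\theta^{-\nu}$ and $p_i=O(\tau)$, so $p_j\ge c\theta^{-\nu}$. Thus $j$ is firm and has no loop. But then $x_j\le C(\tau+p_i)=O(\tau)$ and $p_j=\infty$. Hence both vertices are firm, and $\Xi=O(\log\theta)$.

\textbf{Two vertices: the exponents.} The bound on $\Xi$ has the following consequence:
\begin{equation}\label{noloop}
\text{no vertex $a$ with a loop satisfies $x_a\le C\sqrt\tau$ at all late times.}
\end{equation}
A vertex that is its own only successor has $x_a\asymp\sqrt\tau$. So both $i\to j$ and $j\to i$ are edges, and $x_ix_j\asymp\tau$. By \eqref{xdot}, $d\log x_i/d\theta\le-c$, and likewise for $j$. Thus $x_i$, $x_j$ and $|y-y^*|$ are $O(\tau^c)$, and
\[
\frac{d}{ds}\log x_i=-\frac{K_{ij}}{x_ix_j}-\dot\Xi_i+O(\tau^{c-1}),
\]
with the same formula for $j$. It follows that
\begin{equation}\label{Psi}
\Psi:=K_{ji}\log x_i-K_{ij}\log x_j=\text{const}-K_{ji}\Xi_i+K_{ij}\Xi_j+o(1).
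\end{equation}
So $\Psi=O(\log\theta)$. Since $\log x_i+\log x_j=-\theta+O(1)$, we get $\log x_i=-\beta_i\theta+O(\log\theta)$.

Suppose that $i$ has a loop. Then $x_i\ge c\sqrt\tau$, so $\beta_i\le1/2$ and $x_j\le C\sqrt\tau$. By \eqref{noloop}, $j$ has no loop. If $\beta_i=1/2$, then \eqref{Psi} bounds $x_i/x_j$ from above, again contrary to \eqref{noloop}. Hence $\beta_i<1/2$, the function $\Xi$ is bounded, and $x_j/x_i\to0$.

With or without a loop, $\Psi$ therefore converges, and \eqref{xdot} gives $\frac d{ds}(x_ix_j)\to-(K_{ij}+K_{ji})$. These two facts give $x_i\sim c_i\tau^{\beta_i}$. Integration of $\omega_i$ gives $p_i$.

\textbf{At least three vertices: the scales.} By Theorem \ref{thm:cycle}, $Z$ is a chordless cycle of firm vertices. So $|P-P^*|\asymp\max p_i\asymp\max x_i$. For large $l$ put $\varepsilon_l=x_{v_l}(s_l)$. Step 3 of the proof of Lemma \ref{lem:phase} gives $x_{v_{l+1}}(s_l)=\tau_l^{1/3}$, and hence $\varepsilon_l\asymp\tau_l^{2/3}$. We claim that
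\begin{equation}\label{frozen}
x_{v_l}=(1+o(1))\,\varepsilon_l\quad\text{on }[s_l,s_{l+k-2}].
\end{equation}
On $[s_l,s_{l+1}]$ this is \eqref{ph1}. The only successor of $v_l$ is $v_{l+k-1}$. By \eqref{ph2}, $x_{v_l}$ changes on each remaining phase by $O(\tau_{l+1}^{1/3})=o(\varepsilon_l)$. This proves \eqref{frozen}.

On $[s_l,s_{l+1}]$ write $j=v_l$, $i=v_{l+1}$ and $h=v_{l+2}$. Then
\[
\frac{\dot x_i}{x_i}=-\frac{K_{ij}+o(1)}{\varepsilon_l\,x_i},\qquad \dot x_h=-\frac{K_{hi}+o(1)}{x_i}.
\]
During this phase $x_i$ falls from $\tau_l^{1/3}$ to $\varepsilon_{l+1}$. By \eqref{frozen}, $x_h$ falls from $(1+o(1))\varepsilon_{l+2-k}$ to $\tau_{l+1}^{1/3}$. Integrate both equations and use $\theta_l=o(\theta_{l+1})$. This gives
\begin{equation}\label{rec}
\theta_{l+1}\asymp\log\frac1{\varepsilon_{l+1}}\sim\frac{K_{ij}}{K_{hi}}\cdot\frac{\varepsilon_{l+2-k}}{\varepsilon_l}.
\end{equation}
By Corollary \ref{cor:ae}(b), $c\theta_l^{-\nu}\le\varepsilon_{l+2-k}\le1$. Taking logarithms in \eqref{rec}, we get $\log\theta_{l+1}\sim\log(1/\varepsilon_l)\sim\frac23\theta_l$. Hence, for each fixed $r\ge0$,
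\begin{equation}\label{scales}
\varepsilon_l=\theta_{l+1}^{-1+o(1)},\qquad \log_r\theta_{l+r}\asymp\theta_l ,
\end{equation}
where $\log_0$ is the identity.

\textbf{At least three vertices: the modulus.} Let $s\in[s_l,s_{l+1}]$. By \eqref{frozen}, $\max x(s)\le C\varepsilon_{l+2-k}$. By \eqref{scales},
\begin{equation}\label{two}
\varepsilon_{l+2-k}=(\log_{k-3}\theta_l)^{-1+o(1)}=(\log_{k-2}\theta_{l+1})^{-1+o(1)}.
\end{equation}
Since $\theta\le\theta_{l+1}$, this gives the upper bound in \eqref{modulus}.

By \eqref{omegai}, $x_h$ falls by at most $C\varepsilon_l\theta$ on $[s_l,s]$. By \eqref{rec}, there is $c_0\in(0,1)$ such that $x_h(s)\ge\varepsilon_{l+2-k}/2$ for $\theta_l\le\theta\le c_0\theta_{l+1}$. On this range \eqref{two} gives the lower bound. It also shows that the lower bound is attained at $\theta=\theta_l$ and the upper bound at $\theta=c_0\theta_{l+1}$. For $c_0\theta_{l+1}\le\theta\le\theta_{l+1}$, use \eqref{frozen} and \eqref{scales} to get
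\[
x_{v_{l+3-k}}(s)\sim\varepsilon_{l+3-k}=(\log_{k-3}\theta)^{-1+o(1)}.
\]
This completes the lower bound.
\end{proof}

The next result shows that the list of critical sets cannot be shortened.

\begin{proposition}\label{prop:open}
\begin{enumerate}
\item[(a)] In any dimension, let $y^*$ be a transversal point whose critical set is a chordless cycle. Every solution that comes close enough to $y^*$ ends in finite time at a transversal point with the same critical set.
\item[(b)] Under (A1), every chordless cycle of $\Gamma$ is the critical set for a nonempty open set of weights. The same holds for $\{i\}$ if $i$ has no loop, has an outgoing edge in $\Gamma$, and $b_i\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each vertex of the cycle $Z$ has a predecessor. So, near $y^*$,
\[
\frac{d}{ds}\sum_{i\in Z}x_i\le-c\sum_{j\in Z}\frac1{x_j},\qquad 1+|\dot y|\le C\sum_{j\in Z}\frac1{x_j}.
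\]
The time spent in this neighbourhood and the distance travelled are thus at most a constant times the initial value of $\sum x_i$. A solution starting close to $y^*$ ends at a nearby point, which is transversal and has a nonempty critical set $Z'\subset Z$. Each $i\in Z'$ has a successor in $Z'$, since otherwise $x_i=O(\tau)$ and $p_i=\infty$. Hence $Z'=Z$.

(b) For a cycle, apply (a) at the point with $P=0$, all $S_i=1$, $R_i=0$ on the cycle, and $R_i=1$ elsewhere.

For $\{i\}$, consider the point with $P=0$, $S_i=R_i=0$, and $R_j=1$ and $S_j$ large for $j\ne i$. Near it, $\dot x_i\le-1$, the $\dot P_j$ with $j\ne i$ are bounded, and $z=b_i\cL_i$ satisfies $\dot z=-z^2/x_i+O(1)$. On $z=\sqrt{x_i}$ the derivative of $z-\sqrt{x_i}$ is at least $1/(2\sqrt{x_i})-C>0$. Take nearby weights with $z(0)>\sqrt{x_i(0)}$. While the solution remains in the neighbourhood, $s\le x_i(0)$ and $0<z\le z(0)+Cx_i(0)$. Since $z$ and the other $P_j$ determine $P_i$, the solution stays there and ends with $Z=\{i\}$.
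\end{proof}

\begin{remark}
If $F=0$, the only edges of $\Gamma$ are loops, so types II and III cannot occur. If every edge has a reverse edge, type III cannot occur. In particular, for a scalar problem in which every regime has a controlled jump to every other, at most two regimes degenerate for almost all weights, however large $L$ is.
\end{remark}

\section{Application to nearly optimal controls}\label{sec:app}

We return to the control problem with $T=T^*$. For $i\in Z$, take the unit vector $\ell_i=\ell_i(y^*)$ as initial state. The least energy needed for accuracy $\delta$ is
\[
\cE_i(\delta)=\inf\big\{\|u\|^2:\ J_{T^*}(\ell_i,i;u)\le\langle P_i^*\ell_i,\ell_i\rangle+\delta\big\}.
\]
Write $\exp_r$ for the $r$-fold iterated exponential.

\begin{theorem}\label{thm:energy}
Let the weights be generic, let $T^*<\infty$, and assume (A1) or (A2). Then
\[
\inf_uJ_{T^*}(\xi,i;u)=\langle P_i^*\xi,\xi\rangle\qquad\text{for all }\xi\in\mathbb R^n,\ i\in\cS.
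\]
The infimum is not attained if $i\in Z$ and $\langle\ell_i,\xi\rangle\ne0$. As $\delta\downarrow0$, the following hold for $i\in Z$.
\begin{enumerate}
\item[(a)] In type 0, $\log\cE_i(\delta)\asymp1/\delta$.
\item[(b)] In types I and II, $\log\cE_i(\delta)\asymp\log(1/\delta)$. Under (A1), more precisely, $\cE_i(\delta)\asymp\delta^{-1}$ in type I and $\cE_i(\delta)\asymp\delta^{-K_{ij}/K_{ji}}$ in type II.
\item[(c)] In type III, for every $\eta\in(0,1)$ and all small $\delta$,
\[
\exp_{k-2}\big(\delta^{-1+\eta}\big)\le\max_{i\in Z}\cE_i(\delta)\le\exp_{k-1}\big(\delta^{-1-\eta}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Lower bound.} The solution of \eqref{CDRE} extends to small negative times with all $\cN_i>0$. For small $\tau$, the shifted function $P(\cdot-\tau)$ solves \eqref{CDRE} on $[0,T^*]$ with terminal weight $P(-\tau)=G+O(\tau)$. Apply (F2) to this weight and use the standard estimate $\EE|X(T^*)|^2\le C(|\xi|^2+\|u\|^2)$. For every $u$, with $s=T^*-\tau$,
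\begin{equation}\label{lower}
J_{T^*}(\xi,i;u)\ge\langle P_i(s)\xi,\xi\rangle-C\tau\big(|\xi|^2+\|u\|^2\big).
\end{equation}
Letting $\tau\to0$ shows that the cost is at least $\langle P_i^*\xi,\xi\rangle$. In all four types, $p_i/\tau\to\infty$ for $i\in Z$. So \eqref{lower} and \eqref{Pp} exclude equality when $\langle\ell_i,\xi\rangle\ne0$. They also give
\begin{equation}\label{Elow}
\cE_i\big(p_i(s)/4\big)\ge c\,p_i(s)/\tau .
\end{equation}

\textbf{Upper bound.} Let $u^\tau$ vanish on $[0,\tau]$ and then follow the optimal feedback for the remaining horizon $s$. Under the zero control, the matrices $\EE[XX^\top\mathbf 1_{\{\alpha=j\}}]$ solve a linear differential equation. They therefore change by $O(\tau)$ on $[0,\tau]$, and
\[
J_{T^*}(\xi,i;u^\tau)=\langle P_i(s)\xi,\xi\rangle+O(\tau).
\]
This identifies the infimum. It also shows that $u^\tau$ has accuracy $2p_i(s)$ when $i\in Z$ and $\xi=\ell_i$.

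Let $\bar u$ be optimal for the horizon $s$ from $(\zeta,j)\in\mathbb R^n\times\cS$, and let $\mu=c\tau$ be as in Lemma \ref{lem:mono}. By (F1) for the weights $R_i-\mu I$, we have $J_s(0,j;u)\ge\mu\|u\|^2$. Expanding the quadratic functional,
\[
0\ge J_s(\zeta,j;\bar u)-J_s(\zeta,j;0)\ge\mu\|\bar u\|^2-C|\zeta|\,\|\bar u\|.
\]
Thus $\|\bar u\|\le C|\zeta|/\tau$. Conditioning on $(X(\tau),\alpha(\tau))$ gives
\begin{equation}\label{Eup}
\cE_i\big(2p_i(s)\big)\le C\tau^{-2}.
\end{equation}

Under (A1) this can be sharpened. By (F2) for the weights $R_i-\mu$, we have $\mu\|\bar u\|^2\le(P_j(s)-P_j^\mu(s))\zeta^2$. For any edge $h\to j$ of $\Gamma$, \eqref{mono} gives
\[
H_{hj}^2\big(P_j(s)-P_j^\mu(s)\big)\le\cN_h(P(s))-\cN_h(P^\mu(s))\le\cN_h(P(s)).
\]
So $\|\bar u\|^2\le C\zeta^2/\tau$ for every $j\in\cS$. In types I and II, the predecessor $h$ of $i$ on the cycle has $x_h\asymp p_i$, so $\|\bar u\|^2\le C\zeta^2p_i/\tau$ for $j=i$. Since $\EE[X(\tau)^2\mathbf 1_{\{\alpha(\tau)\ne i\}}]=O(\tau)$, we obtain in these cases
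\begin{equation}\label{Esharp}
\cE_i\big(2p_i(s)\big)\le C\,p_i(s)/\tau .
\end{equation}

\textbf{Conclusion.} Parts (a) and (b) follow by inserting the rates of Theorem \ref{thm:main} into \eqref{Elow}--\eqref{Esharp}.

For the lower bound in (c), choose $\tau$ with $\log_{k-2}(1/\tau)=\delta^{-1+\eta/2}$. By \eqref{modulus}, some $i\in Z$ has $p_i\ge4\delta$. Then \eqref{Elow} gives $\cE_i(\delta)\ge c\delta/\tau\ge\exp_{k-2}(\delta^{-1+\eta})$. For the upper bound, choose $\tau$ with $\log_{k-1}(1/\tau)=\delta^{-1-\eta/2}$. Then $2p_i\le\delta$ for every $i\in Z$, and \eqref{Eup} applies.
\end{proof}

\begin{example}
Let $n=m=1$, and let $\alpha$ move from $i$ to $i+1$ modulo $k\ge2$ at rate one. Take
\[
A_i=-\tfrac12,\qquad B_i=1,\qquad C_i=D_i=Q_i=0,\qquad E_{i,i+1}=-1,\qquad F_{i,i+1}=1 .
\]
Between switches the state follows $\dot X=X/2$, and at each switch it is reset to the current value of the control. Here $\cM_i=0$, $\cL_i=S_i$ and $x_i=\cN_i=R_i+P_{i+1}$. The CDREs become
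\[
\dot x_i=-S_{i+1}^2/x_{i+1}.
\]
Suppose that all $S_i\ne0$. Then $T^*<\infty$ and the endpoint is transversal. Every critical regime has a critical successor, so $Z=\cS$.

For $k=2$ we have exactly $x_1x_2=(S_1^2+S_2^2)\tau$ and $x_1=c_1\tau^{\beta_1}$, with $\beta_1=S_2^2/(S_1^2+S_2^2)$. So every exponent in $(0,1)$ occurs.

For $k\ge3$, almost all weights are of type III. With five regimes, for instance, reaching accuracy $\delta$ from $X(0)=1$ in every regime requires energy at least $\exp\exp\exp(\delta^{-1+\eta})$ in one of them.

If all $S_i=1$ and all $x_i(0)$ are equal, then $x_i=\sqrt{2\tau}$ for every $k$. The exceptional null set in Theorem \ref{thm:main} therefore cannot be removed.
\end{example}

\end{document}
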